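# Exponentially Many Attractors of Optimal Radius in Hopfield Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hopfield network retrieves a memory by iterating a threshold map with symmetric weights. Networks of $N$ neurons are known that have $2^{\Omega(N)}$ fixed points and correct a small constant fraction of errors, but the largest fraction compatible with exponential capacity has remained undetermined. We show that for worst-case errors it is exactly $1/4$. For every $\epsilon>0$ we construct a classical Hopfield network, with zero diagonal, bounded degree and bounded integer weights, in which $2^{\Omega(N)}$ fixed points each attract every state within Hamming distance $(1/4-\epsilon)N$. Any neuron may be corrupted, and retrieval takes $O(\log N)$ parallel steps. At radius $N/4$, no network has more than $N+1$ attractors. The same network tolerates a linear number of adversarial faults in every step, corrects independent errors of rate $1/2-\epsilon$, and keeps its radius under random asynchronous updates.

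## 1 INTRODUCTION

The Hopfield network [Lit74, Hop82] is the basic model of associative memory. It has $N$ binary neurons joined by symmetric pairwise weights. Memories are fixed points of its dynamics, and a corrupted memory is repaired by running the dynamics. Two numbers measure the quality of such a network: how many memories it has, and how many errors each memory tolerates.

The Hebbian rule stores on the order of $N/\log N$ random patterns as exact fixed points with basins of linear radius [MPRV87, KP88]. Structured memories allow many more. Hillar and Tran [HT18] obtain $2^{\Theta(\sqrt N)}$ memories that are robust to random errors. Chaudhuri and Fiete [CF19] obtain $2^{\Omega(N)}$ memories that tolerate errors in a small constant fraction of the input neurons. Coding theory limits the worst-case fraction to $1/4$ [Plo60], which leaves the following question.

> *How large a fraction of worst-case errors can a Hopfield network with exponentially many memories correct?*

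There are codes with fast decoders for a $1/4-\epsilon$ fraction of errors [GI05], but a Hopfield network cannot simply run one. Its weights are symmetric, so every stage of a decoder pushes back on its own input. It also has no protected workspace: an adversary with nearly $N/4$ flips can overwrite any small set of control neurons. Even three random Hebbian patterns fall short of $1/4$, because their majority is a spurious attractor at distance about $N/4$ from each [AGS85].

We show that the coding limit is nevertheless attained. We first build a smooth local potential whose gradient decodes an expander code. We then realize slow gradient ascent on this potential with binary neurons. Each coordinate of the potential is the mean of a group of neurons whose update is close to the identity map. Auxiliary neurons act on these groups only weakly, so they are reset before their initial values can do harm.

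**Our contributions:**

- We prove that exponential capacity is possible at every relative radius below $1/4$ (Theorem 5.1). The constant $1/4$ is optimal (Lemma 3.3).
- We prove geometric convergence, up to an error proportional to the number of faults, when an adversary corrupts neurons in every step (Theorem 5.2).
- We show that the same network corrects independent errors of rate $1/2-\epsilon$ (Theorem 6.1) and works under random asynchronous updates (Theorem 6.2).

**Roadmap.** Section 2 discusses earlier work. Section 3 defines the model and the code. Section 4 builds the network, and Section 5 proves the main results. Section 6 treats random errors and random updates, and Section 7 concludes.

## 2 RELATED WORK

Section 2.1 covers basins of attraction, Section 2.2 covers exponential capacity, and Section 2.3 credits the techniques that we use.

### 2.1 Basins of Attraction

For Hebbian weights, McEliece et al. [MPRV87] analyze random errors, and Komlós and Paturi [KP88] analyze worst-case errors. Computing the attraction radius in a given network is NP-hard [FO93]. Symmetric networks can simulate general computations [Orp96], but these simulations start their auxiliary neurons in a prescribed state, which our setting does not allow.

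### 2.2 Exponential Capacity

A Hopfield network cannot store every set of more than $N$ patterns [AS85], so work on higher capacity uses structured memories. Fiete, Schwab and Tran [FST14] reach information rate $1/\log N$. The closest work to ours is [CF19], which implements the expander codes of [SS96] and reaches a constant rate. Dense associative memories [KH16, DHL+17] gain capacity through higher-order interactions and lie outside the pairwise model. To our knowledge, no earlier pairwise construction has exponential capacity and a worst-case radius approaching $N/4$.

### 2.3 Codes and Population Dynamics

Our code is standard. It is a Tanner code on a bipartite expander [Tan81, Zém01] with two Reed–Solomon components, as in [RS06], concatenated with a Hadamard code. Its margins play the role of Forney's reliabilities [For66]. Populations with evenly spread thresholds appear in models of collective behavior [Gra78] and of neural integrators [SLRT00]. Using hidden threshold units to shape an energy goes back to [FH91], and splitting an energy into convex and concave parts is the idea behind [YR03]. What is new here is the decoding potential, the control of its feedback, and its realization in a network that works from a fully adversarial start.

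## 3 PRELIMINARY

We fix notation in Section 3.1, define the model in Section 3.2, and describe the code in Section 3.3.

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$ and $d_H$ for the Hamming distance, and we set $\mathrm{sgn}(0)=1$. Throughout, $\epsilon\in(0,1/4)$ is fixed. All constants, including those hidden in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $\epsilon$.

### 3.2 Hopfield Networks

**Definition 3.1** (Hopfield network). A Hopfield network consists of a symmetric matrix $W\in\mathbb R^{N\times N}$ with zero diagonal and a threshold vector $\theta\in\mathbb R^N$. In a state $x\in\{\pm1\}^N$, the *field* of neuron $j$ is $(Wx-\theta)_j$. The *parallel update* is
$$\mathsf T(x):=\mathrm{sgn}(Wx-\theta).$$
An *asynchronous update* picks a uniformly random neuron $j$ and replaces $x_j$ by $\mathsf T(x)_j$. The *degree* is the largest number of nonzero entries in a row of $W$.

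The two update rules have the same fixed points.

**Definition 3.2** (Radius). For an integer $r$, a fixed point $x^*$ has radius $r$ if $\mathsf T^t(x)$ converges to $x^*$ whenever $d_H(x,x^*)\le r$.

**Lemma 3.3** (Plotkin bound, [Plo60]). *At most $N+1$ fixed points have radius $r\ge N/4$.*

*Proof.* Suppose that there are $M$ of them. Their balls of radius $r$ are disjoint, so any two are at distance more than $N/2$ and have inner product at most $-1$. The squared norm of their sum is therefore at most $MN-M(M-1)$. It is nonnegative, so $M\le N+1$. ∎

### 3.3 The Code and Its Margins

Let $\gamma$ be the largest power of two with $\gamma\le\epsilon/8$, and set $D:=2^{20}/\gamma^6$.

**Lemma 3.4** (Ramanujan graphs, [MSS18]). *For every $n$ there is a $D$-regular bipartite multigraph with sides $U,V$ of size $n$ whose biadjacency matrix $A\in\mathbb R^{U\times V}$ satisfies $\|Ay\|_2\le2\sqrt D\,\|y\|_2$ for all $y\perp\mathbf 1$.*

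Let $E$ be its edge set. We call the vertices of $V$ *blocks*. The matrix $P:=A^\top A/D^2$ is symmetric, and its rows sum to one. Put $\Gamma(w):=\{v\in V:P_{wv}>0\}$. Then $w\in\Gamma(w)$ and $|\Gamma(w)|\le D^2$.

Let $\mathbb F$ be the field with $D$ elements. Let $\mathcal C_U,\mathcal C_V\subseteq\mathbb F^D$ be the Reed–Solomon codes of dimensions $\gamma D/2$ and $D-\gamma D/4$. Distinct words of $\mathcal C_U$ agree in fewer than $\gamma D/2$ positions. Distinct words of $\mathcal C_V$ differ in more than $\gamma D/4$ positions.

**Definition 3.5** (The code). For $c\in\mathbb F^E$, let $c_u$ and $c_v$ list the entries of $c$ on the edges at $u$ and at $v$, in a fixed order. Define
$$\mathcal C:=\{c\in\mathbb F^E: c_u\in\mathcal C_U\text{ for all }u\in U,\ c_v\in\mathcal C_V\text{ for all }v\in V\}.$$

Counting constraints gives $\dim\mathcal C\ge\gamma Dn/4$, so $|\mathcal C|\ge2^n$.

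The number $G:=|\mathcal C_V|$ is a power of two. Hence there are pairwise orthogonal vectors $\chi_z\in\{\pm1\}^G$ indexed by $z\in\mathcal C_V$, namely the rows of a Hadamard matrix. For $y\in\mathbb R^G$ we write $\|y\|:=\frac1G\sum_g|y_g|$.

**Definition 3.6** (Profiles and margins). A *profile* is a vector $s\in[-1,1]^{V\times[G]}$, and $s_v\in[-1,1]^G$ is its part in block $v$. The profile $p^c$ of a codeword $c$ is given by $p^c_v:=\chi_{c_v}$. Define
$$\mu_v(s,c):=\min_{z\in\mathcal C_V\setminus\{c_v\}}\frac1G\langle s_v,\chi_{c_v}-\chi_z\rangle,\qquad \mu(s,c):=\frac1n\sum_{v\in V}\mu_v(s,c).$$
When $c$ is fixed, we write $\mathrm{Err}(s):=\{v:s_v\ne p^c_v\}$. We say that $s$ *dominates* $r$ on a set of blocks if $p^c_is_i\ge p^c_ir_i$ for every coordinate $i$ in these blocks.

**Lemma 3.7** (Margins). *For all profiles $s,s'$ and codewords $c,c'$:*

1. *$|\mu_v(s,c)|\le1$, and $\mu_v(s,c)=1$ if $s_v=p^c_v$.*
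2. *$\mu_v(s,c)$ is nondecreasing in each $p^c_is_i$.*
3. *$\mu_v(s,c)\ge\frac2G\langle s_v,p^c_v\rangle-1$.*
4. *$|\mu_v(s,c)-\mu_v(s',c)|\le2\|s_v-s'_v\|$.*
5. *If $c_v\neq c'_v$, then $\mu_v(s,c)+\mu_v(s,c')\le0$.*

*Proof.* By orthogonality, each term in the minimum is the average of $p^c_is_i$ over half of the coordinates of block $v$. This gives parts 1–4. For part 5, take $z=c'_v$ in the first minimum and $z=c_v$ in the second. ∎

## 4 CONSTRUCTION

Section 4.1 defines the potential. Section 4.2 shows that its gradient points toward the codeword on most blocks. Section 4.3 realizes the gradient with neurons, and Section 4.4 proves that the error contracts.

### 4.1 A Decoding Potential

Set $\kappa:=\gamma^2/16$ and $L:=8/\kappa$. It is essential that $L$ does not depend on the degree $D$.

**Definition 4.1** (Confident and safe blocks). Fix a codeword $c$ and a profile $s$.

- A vertex $u\in U$ *supports* $c$ if $\frac1D\sum_vA_{uv}\mu_v(s,c)\ge\gamma$.
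- A block $w$ is *confident* in $c$ if at most $\gamma D/16$ of its edges lead to vertices that do not support $c$.
- A block $v$ is *safe* if it is confident in $c$ and $\sum_{w\text{ not confident in }c}P_{wv}\le1/(2L)$.

By part 2 of Lemma 3.7, all three properties persist when $s$ is replaced by a profile that dominates it. Whether $w$ is confident depends only on the blocks in $\Gamma(w)$. We measure distance on these blocks by
$$d_w(s,s'):=\sum_vP_{wv}\|s_v-s'_v\|\le\|s-s'\|_\infty .$$

**Lemma 4.2** (Separation). *Suppose that $w$ is confident in $c$ at $s$ and confident in $c'$ at $s'$. If $c_w\ne c'_w$, then $d_w(s,s')\ge\kappa$.*

*Proof.* The codewords differ on more than $\gamma D/4$ edges at $w$. At least $\gamma D/8$ of these edges lead to a vertex $u$ that supports $c$ at $s$ and supports $c'$ at $s'$. For such a vertex $c_u\ne c'_u$, so all but at most $\gamma D/2$ of its edges lead to blocks $v$ with $c_v\neq c'_v$. Hence
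$$
\begin{aligned}
2\gamma&\le\frac1D\sum_vA_{uv}\big(\mu_v(s,c)+\mu_v(s',c')\big)\\
&\le\gamma+\frac2D\sum_vA_{uv}\|s_v-s'_v\|,
\end{aligned}
$$
where the first step is the definition of support, and the second step uses part 1 of Lemma 3.7 when $c_v=c'_v$ and parts 4 and 5 otherwise.

So $\frac1D\sum_vA_{uv}\|s_v-s'_v\|\ge\gamma/2$. The distance $d_w(s,s')$ is the average of this quantity over the $D$ edges at $w$. It is therefore at least $(\gamma/8)(\gamma/2)=\kappa$. ∎

For $z\in\mathcal C_V$, let $S_{w,z}$ be the set of profiles at which $w$ is confident in some codeword $c$ with $c_w=z$. Let $\rho$ equal $1$ on $[0,\kappa/4]$, equal $0$ on $[\kappa/2,\infty]$, and be linear in between. For all real vectors $s$, define
$$\Psi^0_w(s):=\sum_{z\in\mathcal C_V}\rho\big(d_w(s,S_{w,z})\big)\chi_z ,$$
where the distance to an empty set is infinite. By Lemma 4.2, at most one term is nonzero at any point. Each coefficient is $(4/\kappa)$-Lipschitz for $d_w$, so each entry of $\Psi^0_w$ is $L$-Lipschitz.

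Let $\Psi_w$ be the convolution of $\Psi_w^0$, in the coordinates of $\Gamma(w)$, with a fixed smooth probability density supported in the $\ell_\infty$-ball of radius $\kappa/8$. Then $\Psi_w$ is smooth, its entries are still $L$-Lipschitz, and it equals $\chi_z$ on a neighborhood of $S_{w,z}$.

**Definition 4.3** (Potential). Let $\varphi_w(s):=\langle s_w,\Psi_w(s)\rangle$ and $\Phi:=\sum_{w\in V}\varphi_w$.

**Lemma 4.4** (Gradient on safe blocks). *If $v$ is safe at a profile $s$, then $p^c_i\,\partial_i\Phi(s)\ge1/2$ for every coordinate $i=(v,g)$.*

*Proof.* We have
$$
\begin{aligned}
p^c_i\,\partial_i\Phi(s)&=p^c_i\Psi_{v,g}(s)+p^c_i\sum_w\sum_{g'\in[G]}s_{w,g'}\,\partial_i\Psi_{w,g'}(s)\\
&\ge1-\sum_{w\text{ not confident in }c}LP_{wv}\\
&\ge1/2,
\end{aligned}
$$
where the first step is the product rule, and the last step is the definition of safety. For the second step, $\Psi_w$ is locally constant and equal to $p^c_w$ when $w$ is confident in $c$. For every other $w$, the Lipschitz bound gives $|\partial_i\Psi_{w,g'}|\le LP_{wv}/G$. ∎

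### 4.2 Most Blocks Are Safe

**Lemma 4.5** (Few unsafe blocks). *If $\mu(s,c)\ge2\gamma$, then at most $\frac\gamma8|\mathrm{Err}(s)|$ blocks are unsafe at $s$.*

*Proof.* Let $y:=(\mu_v(s,c))_{v\in V}$, with mean $\bar y\ge2\gamma$. Let $n_1$ count the vertices that do not support $c$. Then
$$
\begin{aligned}
\gamma^2n_1&\le\|A(y-\bar y\mathbf 1)/D\|_2^2\\
&\le\tfrac4D\|y-\bar y\mathbf 1\|_2^2\\
&\le\tfrac4D\|y-\mathbf 1\|_2^2\\
&\le\tfrac{16}D|\mathrm{Err}(s)|,
\end{aligned}
$$
where the first step holds because the local average at such a vertex is below $\bar y-\gamma$, the second step is Lemma 3.4, the third step holds because the mean minimizes the squared error, and the last step is part 1 of Lemma 3.7.

Counting edges shows that the number $n_2$ of blocks not confident in $c$ is at most $16n_1/\gamma$. The sum in the definition of safety totals $n_2$ over all $v$, so it exceeds $1/(2L)$ for at most $2Ln_2$ blocks. Since $1+2L\le2^9/\gamma^2$, the number of unsafe blocks is at most
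$$(1+2L)n_2\le\frac{2^{17}}{\gamma^5D}|\mathrm{Err}(s)|=\frac\gamma8|\mathrm{Err}(s)|.\qquad∎$$

Unsafe blocks may deteriorate and make other blocks unsafe. The next lemma confines this cascade. It also allows an exceptional set $Z$ of blocks about which nothing is assumed.

**Lemma 4.6** (Confinement). *Let $r$ be a profile with $\mu(r,c)\ge3\gamma$, and let $Z\subseteq V$ satisfy $|Z|\le\gamma n/4$. There is a set $B\supseteq Z$ such that:*

- *$|B|\le|Z|+\frac\gamma4|\mathrm{Err}(r)\cup Z|\le\gamma n/2$.*
- *If a profile $s$ dominates $r$ outside $B$, then every block outside $B$ is safe at $s$.*

*Proof.* Let $X:=\mathrm{Err}(r)\cup Z$. For a set $B$ of blocks, let $r^B$ equal $-p^c$ on $B$ and $r$ elsewhere. Put $B_0:=Z$, and let $B_{j+1}$ consist of $Z$ and the blocks that are unsafe at $r^{B_j}$. These sets increase, because safety is monotone under domination.

We claim that $|B_j\setminus Z|\le\frac\gamma4|X|$ for all $j$. This is clear for $j=0$. If it holds for $j$, then $|B_j|\le\gamma n/2$, and so
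$$\mu(r^{B_j},c)\ge3\gamma-2|B_j|/n\ge2\gamma .$$
Moreover $|\mathrm{Err}(r^{B_j})|\le2|X|$. Lemma 4.5 now gives the claim for $j+1$.

Let $B$ be the set at which the sequence stabilizes. Every block outside $B$ is safe at $r^B$, and a profile that dominates $r$ outside $B$ dominates $r^B$ everywhere. ∎

### 4.3 From the Potential to Neurons

The following lemma represents a gradient by threshold units that read and write through the same weight vector. Each unit may read slightly outdated input. The proof is in Appendix A.1.

**Lemma 4.7** (Threshold representation). *Let $\varphi:\mathbb R^d\to\mathbb R$ be smooth and let $\delta>0$. There are a number $\xi>0$, a symmetric matrix $Q\in\mathbb Q^{d\times d}$, a vector $\beta\in\mathbb Q^d$, and finitely many pairs $(\omega_j,b_j)\in\mathbb Q^d\times\mathbb Q$ such that*
$$\Big\|\beta+Qs+\sum_j\omega_j\,\mathrm{sgn}\big(\langle\omega_j,s^j\rangle-b_j\big)-\nabla\varphi(s)\Big\|_\infty\le\delta$$
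*whenever $s,s^j\in[-1,1]^d$ and $\|s^j-s\|_\infty\le\xi$ for all $j$.*

Apply Lemma 4.7 with $\delta=1/(4D^2)$ to each $\varphi_w$, viewed as a function of the coordinates in $\Gamma(w)$. Call the resulting pairs the *helpers of $w$*. Extend all vectors and matrices by zero, and from now on let $Q$ and $\beta$ denote the sums over $w$.

Up to renaming coordinates, $\varphi_w$ is determined by the two-step neighborhood of $w$ and by the restriction of $\mathcal C$ to the blocks in $\Gamma(w)$. The number of possibilities is bounded independently of $n$, and we fix one representation for each. So there are constants $\xi>0$ and $J,R\ge1$ with the following properties. The same $\xi$ works for all $w$, each $w$ has at most $J$ helpers, and $|Q_{ii}|\le R$. Also, the *force*
$$F(s,h):=\beta+Qs+\sum_j\omega_jh_j$$
satisfies $\|F(s,h)\|_\infty\le R$ for all profiles $s$ and all signs $h_j$.

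**Parameters.** Set $\alpha:=\min(\xi,\gamma/2)/4$ and $\zeta:=\gamma/(8D^4)$. Choose an integer $T_0$ so large that
$$2R/T_0\le\alpha,\qquad 50JT_0e^{-T_0/2}\le\zeta/2.\tag{1}$$
Put $\eta:=T_0^{-2}$ and $T_1:=T_0+24/\eta$. Finally, choose an integer
$$m\ge\max\Big\{\frac{24}\eta,\ \frac{2J}\epsilon,\ \frac4{\epsilon^2},\ \frac{10T_1(G\ln3+1)}{\alpha^2\zeta}\Big\}.\tag{2}$$

**Definition 4.8** (The network). Given $N$, let $n:=\lfloor N/(Gm+J)\rfloor$. There are three kinds of neurons.

- Each coordinate $i\in V\times[G]$ has a *group* of $m$ storage neurons $x_{i,l}$, $l\in[m]$. Their thresholds are $\tau_l-\eta\beta_i$, where $\tau_l:=-1+(2l-1)/m$.
- Each helper $j$ is a neuron $h_j$ with threshold $\eta mb_j$.
- The remaining neurons are isolated and have threshold $-1$.

Distinct storage neurons $(i,l)$ and $(i',l')$ are joined with weight $(I+\eta Q)_{ii'}/m$. Storage neuron $(i,l)$ and helper $j$ are joined with weight $\eta\,\omega_{j,i}$. All other weights are zero.

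This network is symmetric, has zero diagonal, and has bounded degree. Its parameters come from a finite set of rationals that does not depend on $N$. Multiplying them by twice a common denominator, and then lowering every threshold by one, gives bounded integer parameters with the same dynamics and with all fields odd. We use the unscaled parameters in calculations.

The profile of a state is the vector of group means, $s_i:=\frac1m\sum_lx_{i,l}$. The field of helper $j$ is $\eta m(\langle\omega_j,s\rangle-b_j)$. The field of storage neuron $(i,l)$ is
$$s_i+\eta F_i(s,h)-\tau_l-\frac{1+\eta Q_{ii}}m\,x_{i,l}.\tag{3}$$

The *memory* $x^c$ of a codeword $c$ is the state with profile $p^c$, helper values $h_j=\mathrm{sgn}(\langle\omega_j,p^c\rangle-b_j)$, and isolated neurons equal to $1$. Distinct codewords have distinct memories.

A block *owns* its storage neurons and its helpers. We call a block $v$ *fresh* in a state with profile $s$ if, for every $w\in\Gamma(v)$, every helper $j$ of $w$ satisfies $h_j=\mathrm{sgn}(\langle\omega_j,s^j\rangle-b_j)$ for some profile $s^j$ that is within $\xi$ of $s$ in each coordinate of $\Gamma(w)$.

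**Lemma 4.9** (One update). *Let $s$ and $s^+$ be the profiles of $x$ and $\mathsf T(x)$.*

1. *In every state, $\|s^+-s\|_\infty\le2\eta R$.*
2. *If $v$ is fresh and safe, then $p^c_is^+_i\ge\min\{1,\ p^c_is_i+\eta/8\}$ for every coordinate $i$ in $v$.*

*Proof.* Fix $i$ and a sign $\sigma$. The last term of (3) has absolute value at most $2/m$. So every neuron $(i,l)$ with
$$\sigma\tau_l<y:=\sigma s_i+\eta\sigma F_i-2/m$$
takes the value $\sigma$. The set of thresholds $\tau_l$ is symmetric about zero. If $y>1-1/m$, all $m$ neurons qualify. Otherwise at least $(m(y+1)-1)/2$ do. Using $3/m\le\eta/8$, we obtain
$$\sigma s_i^+\ge\min\{1,\ y-1/m\}\ge\min\{1,\ \sigma s_i+\eta\sigma F_i-\eta/8\}.$$
Applying this with both signs gives part 1.

If $v$ is fresh, then $|F_i-\partial_i\Phi(s)|\le D^2\delta=1/4$. If it is also safe, Lemma 4.4 gives $p^c_iF_i\ge1/4$. Taking $\sigma=p^c_i$ gives part 2. ∎

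In the state $x^c$ every block is fresh, and every block is safe by Lemma 4.5. Hence $x^c$ is a fixed point.

### 4.4 Contraction of the Error

Call a sequence of states a *$k$-perturbed trajectory* if $d_H(x^{(t)},\mathsf T(x^{(t-1)}))\le k$ for all $t\ge1$. The neurons on which these two states differ are the *faults* at time $t$. We write $s^{(t)}$ for the profile of $x^{(t)}$. Let $\ell:=16/\eta$ and $C_1:=D^4(\ell+1)$.

**Lemma 4.10** (Contraction). *Consider a $k$-perturbed trajectory with $\mu(s^{(0)},c)\ge4\gamma$ and $k\le\gamma n/(4C_1)$. There is a constant $C_2$ such that, for all $t\ge0$,*
$$d_H(x^{(t)},x^c)\le C_2\big(2^{-t/\ell}N+k\big).$$

*Proof.* The helpers are arbitrary at time $0$. Even so, part 1 of Lemma 4.9 and part 4 of Lemma 3.7 give
$$\mu(s^{(1)},c)\ge4\gamma-4\eta R-\frac{4k}{nGm}\ge3\gamma .$$

Now consider an epoch $[t_0,t_0+\ell]$ with $t_0\ge1$ and $\mu(s^{(t_0)},c)\ge3\gamma$. Let $Y$ be the set of blocks that own a fault at some time in the epoch, and let $Z:=\Gamma(\Gamma(Y))$. Then $|Z|\le C_1k\le\gamma n/4$.

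Every block $v\notin Z$ is fresh at every time $t$ of the epoch. Indeed, for $w\in\Gamma(v)$, the helpers of $w$ have just read $s^{(t-1)}$, and the coordinates in $\Gamma(w)$ have since moved by at most $2\eta R\le\xi$.

Apply Lemma 4.6 to $r:=s^{(t_0)}$ and $Z$ to obtain $B$. If $s^{(t)}$ dominates $r$ outside $B$, then all blocks outside $B$ are fresh and safe, and they have no faults. By part 2 of Lemma 4.9, each $p^c_is_i$ outside $B$ then grows by $\eta/8$ or reaches $1$. By induction, domination holds throughout the epoch. After $\ell$ steps the profile equals $p^c$ outside $B$. Hence
$$\mathrm{Err}(s^{(t)})\subseteq\mathrm{Err}(r)\cup B\ \text{ during the epoch},\qquad \mathrm{Err}(s^{(t_0+\ell)})\subseteq B.$$
Since $|B|\le\gamma n/2$, the margin at the end is at least $1-\gamma\ge3\gamma$, and the argument applies to the next epoch.

Let $e_j:=|\mathrm{Err}(s^{(1+j\ell)})|$. Then
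$$
\begin{aligned}
e_{j+1}&\le C_1k+\tfrac\gamma4(e_j+C_1k)\\
&\le e_j/2+2C_1k,
\end{aligned}
$$
where the first step is the bound on $|B|$, and the second step uses $\gamma\le1$. So $e_j\le2^{-j}n+4C_1k$, and $|\mathrm{Err}(s^{(t)})|\le2^{1-j}n+10C_1k$ throughout epoch $j$.

A helper of $w$ can differ from its value in $x^c$ at time $t$ only if it is a fault or $\Gamma(w)$ meets $\mathrm{Err}(s^{(t-1)})$. Thus, for $t\ge2$,
$$d_H(x^{(t)},x^c)\le Gm\,|\mathrm{Err}(s^{(t)})|+JD^2|\mathrm{Err}(s^{(t-1)})|+k .$$
This proves the bound for $t\ge2$. For $t\le1$ it holds once $C_2\ge2$. ∎

## 5 MAIN RESULTS

Section 5.1 gives the optimal radius, and Section 5.2 adds faults during retrieval.

### 5.1 General Theorem

**Theorem 5.1** (Exponential capacity at optimal radius). *For every $\epsilon\in(0,1/4)$ there is a constant $C$ such that, for every $N\ge C$, there is a Hopfield network on $N$ neurons with the following properties:*

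- *Its degree is at most $C$, and its weights and thresholds are integers of absolute value at most $C$.*
- *It has a set $\mathcal M$ of at least $2^{N/C}$ fixed points.*
- *If $x^*\in\mathcal M$ and $d_H(x,x^*)\le(1/4-\epsilon)N$, then $\mathsf T^t(x)=x^*$ for all $t\ge C\log N$.*

*Proof.* Take the network of Definition 4.8 and $\mathcal M:=\{x^c:c\in\mathcal C\}$. The first two properties follow from Section 4.3, since $|\mathcal C|\ge2^n$ and $n=\Omega(N)$.

Let $N_0:=nGm$ be the number of storage neurons. By (2), $N\le(1+\epsilon)N_0$ for large $N$. Suppose that $d_H(x,x^c)\le(1/4-\epsilon)N$, and let $s$ be the profile of $x$. Then
$$
\begin{aligned}
\mu(s,c)&\ge1-4\,d_H(x,x^c)/N_0\\
&\ge1-(1-4\epsilon)(1+\epsilon)\\
&\ge4\gamma,
\end{aligned}\tag{4}
$$
where the first step averages part 3 of Lemma 3.7 over the blocks, the second step uses $N\le(1+\epsilon)N_0$, and the last step uses $\gamma\le\epsilon/8$.

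Lemma 4.10 with $k=0$ gives $d_H(\mathsf T^t(x),x^c)\le C_22^{-t/\ell}N$. This is less than one when $t>\ell\log_2(C_2N)$. ∎

Together with Lemma 3.3, this answers the question of Section 1. The number of attractors can be exponential at every fixed relative radius below $1/4$, and it is at most linear at $1/4$.

### 5.2 Retrieval with Faults

**Theorem 5.2** (Robust retrieval). *The constant $C$ in Theorem 5.1 can be chosen so that the following also holds. Let $x^*\in\mathcal M$ and $k\le N/C$. Every $k$-perturbed trajectory with $d_H(x^{(0)},x^*)\le(1/4-\epsilon)N$ satisfies*
$$d_H(x^{(t)},x^*)\le C\,2^{-t/C}N+Ck\qquad\text{for all }t\ge0 .$$

*Proof.* For large $C$, the bound $k\le N/C$ implies $k\le\gamma n/(4C_1)$. Combine (4) with Lemma 4.10. ∎

The faults may be chosen adaptively and may continue forever.

## 6 CASE STUDY

We now run the same network in two random settings. The first is independent noise, where no information survives at error rate $1/2$.

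**Theorem 6.1** (Random errors). *Let $x$ be obtained from $x^*\in\mathcal M$ by flipping each neuron independently with probability $q\le1/2-\epsilon$. With probability $1-e^{-\Omega(N)}$, parallel updates take $x$ to $x^*$ in $O(\log N)$ steps.*

*Proof.* Let $x^*=x^c$. The profile $s$ of $x$ has mean $(1-2q)p^c$, so
$$
\begin{aligned}
\mathbb E\,\mu_v(s,c)&\ge1-2q-2\,\mathbb E\|s_v-\mathbb Es_v\|\\
&\ge2\epsilon-2/\sqrt m\\
&\ge8\gamma,
\end{aligned}
$$
where the first step is part 4 of Lemma 3.7, the second step holds because each $s_i$ has variance at most $1/m$, and the last step uses (2). The margins of different blocks are independent and lie in $[-1,1]$. By Hoeffding's inequality, $\mu(s,c)\ge4\gamma$ with probability $1-e^{-\Omega(n)}$. Now apply Lemma 4.10. ∎

The second setting is Hopfield's original update rule. The initial errors are again adversarial.

**Theorem 6.2** (Asynchronous updates). *Let $x^*\in\mathcal M$ and $d_H(x,x^*)\le(1/4-\epsilon)N$. With probability $1-e^{-\Omega(N)}$, the asynchronous dynamics takes $x$ to $x^*$ within $O(N^2)$ single-neuron updates.*

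*Proof.* Let $x^*=x^c$. We update each neuron at the rings of its own Poisson clock of rate one, which produces the same random sequence of states. By (4), the initial margin is at least $4\gamma$. Steps 1 and 2 show that from any state with margin at least $4\gamma$, the margin at time $T_1$ is again at least $4\gamma$ with probability $1-e^{-\Omega(n)}$.

**Step 1: few groups and helpers behave atypically.** Let $s^+(t)$ be the profile of $\mathsf T(x(t))$. Then
$$s_i(t)=s_i(0)+\int_0^t\big(s_i^+(t')-s_i(t')\big)\,\mathrm dt'+M_i(t),\tag{5}$$
where $M_i$ is a martingale with jumps of size at most $2/m$ and predictable quadratic variation at most $4t/m$. Call group $i$ *noisy* if $|M_i|$ reaches $\alpha$ by time $T_1$.

Fix a set $S$ of groups and signs $\sigma_i$ for $i\in S$. Stop each $M_i$ when $|M_i|$ first reaches $\alpha$, and sum the stopped martingales with these signs. Different groups never jump at the same time. So the sum has jumps of size at most $2/m$ and predictable quadratic variation at most $4T_1|S|/m$. By Lemma A.1, it is at least $\alpha|S|$ at time $T_1$ with probability at most $\exp(-m\alpha^2|S|/(10T_1))$. There are $3^{Gn}$ signed sets. By (2), the probability that at least $\zeta n$ groups are noisy is at most $e^{-n}$.

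Call a helper *late* if its clock is silent on some subinterval of $[0,T_1]$ of length $T_0$. Such an interval contains one of at most $50T_0$ grid intervals of length $T_0/2$. So each helper is late with probability at most $50T_0e^{-T_0/2}$, independently of the others. By (1) and Hoeffding's inequality, fewer than $\zeta n$ helpers are late with probability $1-e^{-\Omega(n)}$.

Assume that both counts are below $\zeta n$. Let $Y$ be the set of blocks that own a noisy group or a late helper, and let $Z:=\Gamma(\Gamma(Y))$. Then $|Z|\le\gamma n/4$.

**Step 2: the margin is restored.** By (5), (1) and part 1 of Lemma 4.9, a group that is not noisy moves by at most $2\eta RT_0+2\alpha\le\xi$ within time $T_0$. Hence every block outside $Z$ is fresh throughout $[T_0,T_1]$.

Define $r$ by $p^c_ir_i:=\max\{-1,\ p^c_is_i(0)-\gamma/2\}$. Then $\mu(r,c)\ge3\gamma$ by part 4 of Lemma 3.7. Let $B$ be given by Lemma 4.6.

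We claim that $s(t)$ dominates $r$ outside $B$ for all $t\le T_1$. Suppose that this first fails at time $t^*$, and let $i$ lie outside $B$. At all times in $[T_0,t^*)$, part 2 of Lemma 4.9 gives
$$p^c_i(s_i^+-s_i)\ge\min\{1-p^c_is_i,\ \eta/8\}\ge0.\tag{6}$$
Thus (5) gives
$$p^c_is_i(t^*)\ge p^c_is_i(0)-2\eta RT_0-\alpha\ge p^c_is_i(0)-\gamma/2,$$
which is a contradiction. So (6) holds on all of $[T_0,T_1]$.

If $p^c_is_i$ stayed at most $7/8$ on this interval, it would grow by at least $3-2\alpha>2$, which is impossible. So it exceeds $7/8$ at some time, and afterwards it stays above $7/8-2\alpha\ge3/4$. Every block outside $B$ therefore has margin at least $1/2$ at time $T_1$. It follows that
$$\mu(s(T_1),c)\ge\frac12-\frac32\cdot\frac\gamma2\ge4\gamma .$$

**Step 3: termination.** In the integer form of the network, the energy $-\frac12x^\top Wx+\theta^\top x$ has absolute value at most $C_3N$ for an integer constant $C_3$. Every flip lowers it by at least $2$, so there are at most $C_3N$ flips in total.

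An epoch of length $T_1$ that does not start at a fixed point contains a flip with probability at least $1/2$. Hence a fixed point is reached within $4C_3N$ epochs with probability $1-e^{-\Omega(N)}$. By the Markov property and a union bound over these epochs, that fixed point has margin at least $4\gamma$ with probability $1-e^{-\Omega(N)}$. It is also a fixed point of $\mathsf T$, so Lemma 4.10 forces it to equal $x^c$.

Finally, the number of clock rings in these epochs is Poisson with mean $4C_3T_1N^2$. It is at most twice its mean with probability $1-e^{-\Omega(N)}$. ∎

## 7 CONCLUSION

The largest worst-case radius at which a Hopfield network can have exponential capacity is the same as for an unrestricted binary code. It is approached with symmetric pairwise weights, bounded degree and no protected neurons, under both parallel and random asynchronous updates.

Two questions remain. Our exponent $1/C$ is positive but very small, and we have not determined the best exponent at a given radius. Theorem 6.2 also relies on the randomness of the update order, and we do not know the optimal radius when an adversary chooses the order as well.

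# Appendix

**Roadmap.** Section A.1 proves Lemma 4.7, and Section A.2 states the martingale inequality used in Theorem 6.2.

## A TOOLS FOR APPROXIMATION AND CONCENTRATION

### A.1 Proof of Lemma 4.7

*Proof.* Polynomials with rational coefficients are dense in $C^1([-1,1]^d)$, so we may assume that $\varphi$ is one. By polarization, $\varphi$ is a finite sum of ridge functions $\psi(\langle a,s\rangle)$, where $\psi$ is a rational polynomial in one variable, $a\in\mathbb Q^d$, and $\|a\|_1\le1$. Representations of the summands can be added, using the smallest of their values of $\xi$. It is therefore enough to treat one ridge function, with an arbitrary tolerance $\delta$.

Choose a rational $K$ such that $f(t):=\psi'(t)+Kt$ is strictly increasing on $[-2,2]$. A fine rational grid gives a staircase
$$f_0(t)=\beta_0+\sum_j\lambda_j\,\mathrm{sgn}(t-t_j)$$
with rational parameters, $\lambda_j>0$, and $|f_0-f|\le\delta/2$ on $[-2,2]$. Choose $\xi\in(0,1]$ such that $f$ varies by at most $\delta/2$ on subintervals of length $\xi$.

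Let $t:=\langle a,s\rangle$. Then $|\langle a,s^j\rangle-t|\le\xi$ for every $j$. Since all $\lambda_j$ are positive,
$$f_0(t-\xi)\le\beta_0+\sum_j\lambda_j\,\mathrm{sgn}\big(\langle a,s^j\rangle-t_j\big)\le f_0(t+\xi).$$
The middle expression is thus within $\delta$ of $f(t)$. The gradient of the ridge function is $(f(t)-Kt)a$, and $\|a\|_\infty\le1$. So the lemma holds with
$$\beta=\beta_0a,\qquad Q=-Kaa^\top,\qquad\omega_j=\lambda_ja,\qquad b_j=\lambda_jt_j.\qquad∎$$

### A.2 A Martingale Inequality

**Lemma A.1** (Bernstein inequality for martingales, [vdG95]). *Let $M$ be a right-continuous, square-integrable martingale with $M(0)=0$ and jumps of absolute value at most $K$. Suppose that its predictable quadratic variation at time $T$ is at most $\nu$. Then, for every $y>0$,*
$$\Pr[M(T)\ge y]\le\exp\Big(-\frac{y^2}{2(Ky+\nu)}\Big).$$
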